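# A sharp condition on the second derivative for superquadratic convergence of third-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chebyshev–Halley methods are known to converge when the second derivative $F''$ is only bounded. We ask how much regularity they need in order to be faster than quadratic. Let $\omega$ be a modulus of continuity for $F''$. We prove that convergence to a regular solution is R-superquadratic for all operators with this modulus if and only if
$$\int_0^{1/e}\frac{\log(1/\omega(t))}{t\log^2t}\,dt=\infty .$$
We also characterize the moduli that guarantee R-order greater than two, and R-order three.

These conditions cannot be relaxed by using memory, random choices or all the local information about $F$. Take any operator of the class between real Banach spaces, defined on a large enough ball, with Kantorovich number at most $1/3$. After an arbitrarily small random perturbation, any such method almost surely gains only a bounded number of steps on the Chebyshev–Halley error bound. If the integral is finite and the Kantorovich number is small, then with high probability it never gains a whole step on Newton's method. Finally, we give an operator with bounded $F''$ for which Newton's method is cubic and every Chebyshev–Halley method is quadratic.

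*Keywords:* Nonlinear equations in Banach spaces; Third-order method; Recurrence relations; Modulus of continuity; Lower bound

*AMS classification:* 65J15; 47J25; 65Y20

## 1. Introduction

A third-order method for an equation $F(x)=0$ costs more per step than Newton's method, and this is justified only if it needs fewer steps. The best known methods of this kind form the family
$$x_{n+1}=x_n-\Big(I+\tfrac12L_F(x_n)[I-\alpha L_F(x_n)]^{-1}\Big)F'(x_n)^{-1}F(x_n),\tag{1}$$
where $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods. Their cubic convergence is classical when $F''$ is Lipschitz [3, 5].

Gutiérrez and Hernández [6] removed the Lipschitz condition. They assume $\|F''\|\le k$, $\|F'(x_0)^{-1}\|\le B$ and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$. They prove that (1) converges, for a range of $\alpha$, if the Kantorovich number $a=kB\eta$ is at most $0.32664\ldots$ Their error bounds are only of quadratic type, although in their examples (1) is still ahead of Newton's method.

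Later papers consider the intermediate condition
$$\|F''(x)-F''(y)\|\le K\omega(\|x-y\|).$$
They obtain R-order at least $2+p$ when $\omega$ behaves like $t^p$, and order two in general; see [4, 7]. These are sufficient conditions. In the other direction, the maximal order of methods with memory for smooth real equations was found in [1]. Average-case lower bounds for classes with a fixed number of derivatives are proved in [9], and a minimax analysis for monotone concave functions in Hölder classes appears in [12]. As far as we know, none of this work decides which moduli allow a gain over quadratic convergence.

In this paper we determine, for every $\omega$, the number of steps needed to reach a given accuracy, up to an additive constant. The family (1) attains this number. No method based on local information improves it on a typical small perturbation of a given operator with $a\le1/3$, defined on the ball of radius $3\eta$ about $x_0$.

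The saving over quadratic convergence is unbounded exactly when
$$\int_0^{1/e}\frac{\log(1/\omega(t))}{t\log^2t}\,dt=\infty.\tag{2}$$
Thus the quadratic rate in [6] cannot be improved by any such method. Adding continuity of $F''$ does not help, and neither does Dini continuity or a modulus like $\exp(-\sqrt{\log(1/t)})$. On the other hand, Hölder continuity is not necessary even for R-order three.

The one-step estimate in Lemma 2.1 is standard. Hiding a bump function from the points of evaluation is the usual device of information-based complexity [11]; we use random bumps at all scales. Condition (2) comes from a series of the same form as Brjuno's [2], which also measures the cumulative effect of small factors in a quadratic scheme.

## 2. Recurrence relations

Let $X,Y$ be real Banach spaces, $\Omega_0\subseteq X$ open and convex, and $F:\Omega_0\to Y$ twice Fréchet differentiable. A solution $x^*\in\Omega_0$ is *regular* if $F'(x^*)$ has a bounded inverse.

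A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(t)/t$ is nonincreasing and $\omega(t)=1$ for $t\ge1$. We assume that

(i) $\|F''(x)\|\le k$ for $x\in\Omega_0$;

(ii) $\|F''(x)-F''(y)\|\le K\omega(\|x-y\|)$ for distinct $x,y\in\Omega_0$.

We do not require $\omega(0+)=0$. For $\omega\equiv1$, condition (ii) follows from (i), and we are in the setting of [6].

For $s\ge0$ put
$$\lambda(s)=\log\frac1{\omega(e^{-s})},\qquad \Lambda(s)=2s+\lambda(s).$$
Both $\lambda(s)$ and $s-\lambda(s)$ are nondecreasing and vanish at $0$. Hence
$$2s\le\Lambda(s)\le3s,\qquad \Lambda(s')-\Lambda(s)\ge2(s'-s)\quad(s'\ge s).\tag{3}$$
We write $\Lambda^n$ for the $n$th iterate of $\Lambda$. Our results are stated in terms of the real sequence
$$\sigma_0=1,\qquad\sigma_{n+1}=\Lambda(\sigma_n),$$
and of the nondecreasing functions
$$J(s)=\int_1^s\frac{\lambda(\tau)}{\tau^2}\,d\tau,\qquad \bar J(s)=\int_1^s\frac{\tau-\lambda(\tau)}{\tau^2}\,d\tau=\log s-J(s).$$
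The substitution $t=e^{-\tau}$ shows that (2) means $J(\infty)=\infty$.

**Lemma 2.1.** *Assume (i) and (ii), and let $x^*$ be a solution with $\|F'(x^*)^{-1}\|\le\beta$. There is $A\ge0$, depending only on $k,K,\beta,\alpha$, with the following property. If $x\in\Omega_0$ and $0<r=\|x-x^*\|\le e^{-A}$, then the step $x\mapsto x^+$ of (1) is defined and*
$$\|x^+-x^*\|\le e^Ar^2\omega(r).$$

**Proof.** All implied constants depend only on $k,K,\beta,\alpha$. For small $r$, the inverse $\Gamma=F'(x)^{-1}$ exists and $\|\Gamma\|\le2\beta$. Put $d=x-x^*$, $u=\Gamma F(x)$ and $L=L_F(x)$. Taylor's formula at $x$ gives
$$d-u=\tfrac12\Gamma F''(x)[d,d]+\Gamma R,\qquad\|R\|\le\tfrac12Kr^2\omega(r).\tag{4}$$
Continuity of $F''$ is not needed here: compose with a norming functional and use Lagrange's remainder.

Thus $u=d+O(r^2)$ and $\|L\|=O(r)$, so $I-\alpha L$ is invertible for small $r$. Since $Lu=\Gamma F''(x)[u,u]$,
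$$x^+-x^*=d-u-\tfrac12(I-\alpha L)^{-1}\Gamma F''(x)[u,u].\tag{5}$$
By (4), this equals $\Gamma R+O(r^3)$. It remains to note that $r\le\omega(r)$ for $r\le1$. □

The next lemma shows that constant or logarithmic errors in the recurrence can be absorbed into its initial value.

**Lemma 2.2.** (a) *Let $A,s\ge0$. If $b_0\ge s+A$ and $b_{n+1}\ge\Lambda(b_n)-A$ for all $n$, then $b_n\ge\Lambda^n(s)+A$ for all $n$.*

(b) *Let $c_0\ge2$ and*
$$c_{n+1}=\Lambda(c_n)+4\log c_n+c_0/2.\tag{6}$$
*If $s\ge\frac32c_0+4\log c_0+7$, then $c_n\le\Lambda^n(s)$ for all $n$.*

**Proof.** Part (a) follows by induction from (3). For (b) we prove by induction that
$$\Lambda^n(s)\ge c_n+4\log c_n+c_0/2+7 .$$
This holds for $n=0$. If it holds for $n$, then (3) gives
$$\Lambda^{n+1}(s)\ge\Lambda(c_n)+8\log c_n+c_0+14=c_{n+1}+4\log c_n+c_0/2+14 .$$
Since $c_{n+1}\le5.5c_n$ and $4\log5.5<7$, it holds for $n+1$. □

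**Lemma 2.3.** *Let $s\ge1$ and $s_n=\Lambda^n(s)$. Then*
$$\tfrac15\big(J(s_n)-J(s)-2\big)\le\log\frac{s_n}{2^ns}\le J(s_n)-J(s),\tag{7}$$
$$\tfrac16\big(\bar J(s_n)-\bar J(s)-2\big)\le\log\frac{3^ns}{s_n}\le\bar J(s_n)-\bar J(s).\tag{8}$$

**Proof.** Let $\mu(\tau)$ be either $\lambda(\tau)$ or $\tau-\lambda(\tau)$. Put $p_i=\mu(s_i)/s_i\in[0,1]$ and $S=\sum_{i<n}p_i$. As $\mu$ is nondecreasing and $2\le s_{i+1}/s_i\le3$,
$$\frac{p_i}2\le\int_{s_i}^{s_{i+1}}\frac{\mu(\tau)}{\tau^2}\,d\tau\le2p_{i+1}.$$
Summing over $i<n$ gives
$$\frac S2\le\int_s^{s_n}\frac{\mu(\tau)}{\tau^2}\,d\tau\le2S+2 .$$
In the first case $s_{i+1}=2s_i(1+p_i/2)$, and $\frac25p\le\log(1+p/2)\le\frac p2$ on $[0,1]$. This gives (7). In the second case $s_{i+1}=3s_i(1-p_i/3)$, and $\frac p3\le-\log(1-p/3)\le\frac p2$ on $[0,1]$. This gives (8). □

## 3. Convergence study

We now construct the operators for the lower bound. We start from any $F$ that satisfies (i) and (ii), and a point $x_0$ such that $\Gamma_0=F'(x_0)^{-1}$ exists with $\|\Gamma_0\|\le B$. We assume that $\eta=\|\Gamma_0F(x_0)\|>0$, that $a=kB\eta\le1/3$, and that $\overline B(x_0,3\eta)\subseteq\Omega_0$. The bound on $a$ covers the whole range considered in [6].

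Replace $F$ by $x\mapsto kB\,\Gamma_0F(x_0+x/(kB))$. This change commutes with (1) and with Newton's method, and it preserves (ii) with another constant $K$. So we may work under the normalized hypothesis

**(H)** $X=Y$, $x_0=0$, $F'(0)=I$, $k=1$, $0<a=\|F(0)\|\le1/3$, and $\overline B(0,3a)\subseteq\Omega_0$.

Put $v=F(0)/a$, and choose $\ell\in X^*$ with $\|\ell\|=\ell(v)=1$. Fix once and for all a smooth function $\psi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ and equal to $1$ on $[-\frac34,\frac34]$. Let $M$ bound $\psi$ and its first three derivatives. For $0<\delta\le1/50$ define
$$\psi_{ji}(t)=\psi(2^jt-i),\qquad h_j=\frac{\delta}{4M}\,\frac{\omega(2^{-j})}{j^2\,4^{j}},$$
$$g_\xi=\sum_{j\ge1}h_j\sum_{i\in\mathbb Z\setminus\{0\}}\xi_{ji}\psi_{ji},\qquad F_\xi(x)=F(x)+g_\xi(\ell(x))\,v .$$
The coefficients $\xi_{ji}$ are independent and uniformly distributed on $[-1,1]$.

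**Lemma 3.1.** *Assume (i), (ii) and (H), and let $D=\overline B(0,1.3a)$. The following hold for every $\xi$.*

(a) *We have $g_\xi\in C^2$, $g_\xi(0)=g_\xi'(0)=0$, $|g_\xi''|\le\delta$ and $|g_\xi''(t)-g_\xi''(t')|\le2\delta\omega(|t-t'|)$. In particular, $F_\xi$ satisfies (i) and (ii) with constants $1.02$ and $K+1$.*

(b) *$F_\xi$ has exactly one zero $x_\xi^*$ in $D$, and $\|F_\xi'(x_\xi^*)^{-1}\|\le9/5$.*

(c) *If $x,x'\in D$ and $F_\xi(x)-F_\xi(x')=\theta v$, then $|\ell(x-x')|\ge|\theta|/5$.*

**Proof.** (a) Let $g_j$ be the inner sum in the definition of $g_\xi$. It vanishes near $0$, and at most two of its terms are nonzero near any point. So $|g_j^{(l)}|\le2M2^{jl}$ for $0\le l\le3$. Hence $h_j|g_j''|\le\delta/(2j^2)$, and
$$h_j|g_j''(t)-g_j''(t')|\le\frac{\delta}{j^2}\,\omega(2^{-j})\min(1,2^j|t-t'|)\le\frac\delta{j^2}\,\omega(|t-t'|).$$
The last inequality uses both monotonicity properties of $\omega$. The series therefore converges in $C^2$, and summing over $j$ gives the bounds.

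(b) For $x\in D$,
$$\|x-F_\xi(x)\|\le a+0.51(1.3a)^2\le1.3a,\qquad\|I-F_\xi'(x)\|\le1.02\cdot1.3a\le\tfrac49 .$$
So $x\mapsto x-F_\xi(x)$ is a contraction of $D$. The bound on the inverse follows from the Neumann series.

(c) The same estimate gives $\|x-x'-\theta v\|\le\frac49\|x-x'\|$. Thus $\|x-x'\|\le\frac95|\theta|$ and $\|x-x'-\theta v\|\le\frac45|\theta|$. Now apply $\ell$. □

By a *method* we mean any rule that starts at $x_0=0$ and chooses points $x_n\in\Omega_0$ as follows. It may know $F$, $\omega$, $\delta$ and the construction above, and it may use random numbers independent of $\xi$. It learns about $\xi$ only through the germs of $F_\xi$ at the previous points. That is, for fixed random numbers, two operators that coincide near each of $x_0,\dots,x_{n-1}$ lead to the same $x_n$. We assume that each $\ell(x_n)$ is measurable. A method that stops repeats its last point.

This definition allows unlimited memory and all the derivatives that exist. It includes multipoint methods, with each point of evaluation counted as a step.

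**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Assume (i), (ii) and (H). Let $c_0\ge\log(6/a)$, and define $c_n$ by (6). Then for every method*
$$\mathbb P\big(\|x_n-x^*_\xi\|>e^{-c_n}\text{ for all }n\ge0\big)\ge1-\frac{C_0}{\delta}\,e^{-c_0/2}.$$

**Proof.** Write $t_n=e^{-c_n}$, $\tau_n=\ell(x_n)$ and $\tau^*=\ell(x_\xi^*)$. Note that $c_0>2$ and
$$t_n=t_{n-1}^2\,\omega(t_{n-1})\,c_{n-1}^{-4}\,e^{-c_0/2}\le t_{n-1}/32 .\tag{9}$$
Let $G_n$ be the event that $n$ is the first index with $|\tau_n-\tau^*|\le t_n$. Since $\|\ell\|=1$, it suffices to bound $\sum_n\mathbb P(G_n)$.

We have $F_\xi(0)-F_\xi(x_\xi^*)=av$. By Lemma 3.1(c), $|\tau^*|\ge a/5>t_0$, so $G_0$ is empty.

Fix $n\ge1$, and let $j$ be the integer with $t_{n-1}/8<2^{-j}\le t_{n-1}/4$. For $i\ne0$ let $E_i$ be the event
$$\tau_0,\dots,\tau_{n-1}\notin\operatorname{supp}\psi_{ji}\qquad\text{and}\qquad 2^j\tau_n\in[i-\tfrac12,i+\tfrac12).$$
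These events are disjoint, and we claim that they cover $G_n$. On $G_n$ we have $|\tau_l-\tau^*|>t_{n-1}$ for $l<n$, and so $|\tau_l-\tau_n|>t_{n-1}/2$. Let $i$ be the integer with $2^j\tau_n\in[i-\frac12,i+\frac12)$. The support of $\psi_{ji}$ lies within $\frac32\,2^{-j}<t_{n-1}/2$ of $\tau_n$, so it contains no $\tau_l$ with $l<n$. In particular it does not contain $\tau_0=0$, and hence $i\ne0$. This proves the claim.

Now fix $i$, the random numbers of the method, and all the coefficients except $\xi_{ji}$. Suppose that $E_i$ occurs for one value of $\xi_{ji}$. Changing this value does not change $F_\xi$ near $x_0,\dots,x_{n-1}$. By induction, it does not change any of $x_0,\dots,x_n$. So $E_i$ occurs for every value of $\xi_{ji}$, always with the same $\tau_n$.

Suppose that $G_n$ occurs for two values $\xi_{ji}$ and $\tilde\xi_{ji}$, with solutions $x^*$ and $\tilde x^*$. Both $\ell(x^*)$ and $\ell(\tilde x^*)$ are within $t_n$ of $\tau_n$. By (9), $2^jt_n\le1/4$, so $\psi_{ji}(\ell(\tilde x^*))=1$. Consequently
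$$F_\xi(\tilde x^*)-F_\xi(x^*)=F_\xi(\tilde x^*)-F_{\tilde\xi}(\tilde x^*)=h_j(\xi_{ji}-\tilde\xi_{ji})\,v .$$
Lemma 3.1(c) gives $h_j|\xi_{ji}-\tilde\xi_{ji}|/5\le2t_n$. The values of $\xi_{ji}$ for which $G_n$ occurs therefore lie in an interval of length $10t_n/h_j$. By Fubini's theorem,
$$\mathbb P(G_n\cap E_i)\le\frac{5t_n}{h_j}\,\mathbb P(E_i).$$
Summing over $i$, we obtain $\mathbb P(G_n)\le5t_n/h_j$.

Finally, $4^{-j}\ge t_{n-1}^2/64$, $\omega(2^{-j})\ge\omega(t_{n-1})/8$ and $j\le3c_{n-1}$. With (9) this gives
$$\mathbb P(G_n)\le\frac{10^5M}{\delta}\,\frac{e^{-c_0/2}}{c_{n-1}^2}.\tag{10}$$
Since $c_{n-1}\ge2^n$, the lemma follows with $C_0=10^5M$. □

We can now state the principal result.

**Main Theorem 3.3.** *Let $\omega$ be a modulus, let $F$ satisfy (i) and (ii), and let $\alpha\in\mathbb R$.*

(A) *If a sequence (1) in $\Omega_0$ converges to a regular solution $x^*$, there is an integer $m$ such that*
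$$\|x_n-x^*\|\le e^{-\sigma_{n-m}}\qquad(n\ge m).$$

(B) *Assume (H), and let $0<\delta\le1/50$. For every method, there is almost surely an integer $m$ such that its points for the equation $F_\xi(x)=0$ satisfy*
$$\|x_n-x_\xi^*\|>e^{-\sigma_{n+m}}\qquad(n\ge0).$$

(C) *Under the assumptions of (B), suppose that $a$ is smaller than a positive constant depending only on $K$ and $\alpha$. Then the sequence $\{w_n\}$ given by (1) for $F_\xi$, with $w_0=0$, converges to $x^*_\xi$ for every $\xi$. For every method, with probability at least $1-C_0\sqrt a/\delta$,*
$$\|x_n-x_\xi^*\|>\|w_{n+1}-x_\xi^*\|\qquad\text{for all }n\ge0 .$$

(D) *If $J(\infty)<\infty$, the conclusions of (C) also hold with $\{w_n\}$ replaced by Newton's sequence, provided that $a$ is smaller than a positive constant depending only on $\omega$.*

**Proof.** In the upper bounds we may suppose that no iterate equals the solution, since from then on the error would be zero.

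(A) Take $A$ from Lemma 2.1, and choose $m$ with $\|x_n-x^*\|\le e^{-1-A}$ for $n\ge m$. The numbers $b_n=\log(1/\|x_{m+n}-x^*\|)$ satisfy $b_{n+1}\ge\Lambda(b_n)-A$. Apply Lemma 2.2(a) with $s=1$.

(B) Given $c_0\ge\log(6/a)$, choose $m$ with $\sigma_m\ge\frac32c_0+4\log c_0+7$. By Lemma 2.2(b), $c_n\le\sigma_{n+m}$. By Lemma 3.2, this $m$ works with probability at least $1-C_0e^{-c_0/2}/\delta$. Now let $c_0\to\infty$.

(C) Put $c_0=\log(6/a)$ and $s^+=\frac32c_0+4\log c_0+7$. By Lemmas 3.2 and 2.2(b), with probability at least $1-C_0\sqrt a/\delta$,
$$\|x_n-x_\xi^*\|>e^{-\Lambda^n(s^+)}\qquad\text{for all }n\ge0.\tag{11}$$
By Lemma 3.1, Lemma 2.1 applies to all the $F_\xi$ with one constant $A=A(K,\alpha)$. Put $s^-=\log(1/(1.3a))-A$, which is positive for small $a$. By Lemma 2.1 the errors of $\{w_n\}$ do not increase, so $w_n$ stays in $\overline B(0,2.6a)\subseteq\Omega_0$. Lemma 2.2(a) then gives
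$$\|w_n-x_\xi^*\|\le e^{-\Lambda^n(s^-)}.$$
As $a\to0$ we have $s^-\sim\log(1/a)$ and $s^+\sim\frac32\log(1/a)$. So $\Lambda(s^-)\ge2s^-\ge s^+$ for small $a$. Hence $\Lambda^{n+1}(s^-)\ge\Lambda^n(s^+)$ for all $n$, and (11) proves the claim.

(D) Let $a\le1/10$. On $\overline B(0,2.6a)$ we have $\|F_\xi'(x)^{-1}\|\le1.4$. A Newton step from a point of this ball with error $r$ thus has error at most $1.4\cdot0.51\,r^2\le r^2$. By induction, Newton's sequence $\{z_n\}$ stays in the ball and satisfies
$$\|z_{n+1}-x^*_\xi\|\le(1.3a)^{2^{n+1}}.$$
On the other hand, (7) gives
$$\Lambda^n(s^+)\le2^ns^+e^{J(\infty)-J(s^+)}.$$
The exponential factor tends to $1$ as $a\to0$. So for small $a$ the right side is at most $2^{n+1}\log(1/(1.3a))$ for all $n$, and (11) completes the proof. □

Let $\nu(\varepsilon)$ be the least $n$ with $\sigma_n\ge T$, where $T=\log(1/\varepsilon)>1$. By (A) and (B), the number of steps needed for accuracy $\varepsilon$ is $\nu(\varepsilon)+O(1)$. The constant may depend on the equation and on the run of the method, but not on $\varepsilon$.

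Quadratic convergence takes $\log_2T+O(1)$ steps. By (4), this is the actual count for a convergent, nonterminating Newton sequence when $F''$ is continuous at the regular solution $x^*$ and $\inf_{\|d\|=1}\|F''(x^*)[d,d]\|>0$. Since $T\le\sigma_{\nu(\varepsilon)}\le3T$, inequality (7) with $s=1$ bounds the number of steps saved:
$$\tfrac14J(T)-3\le\log_2T-\nu(\varepsilon)\le\tfrac32J(T)+2 .\tag{12}$$

Recall that the R-order of errors $r_n\to0$ is $\liminf_n(\log(1/r_n))^{1/n}$; see [10]. The theorem shows that the best R-order that can be guaranteed for the modulus $\omega$ is exactly $\liminf_n\sigma_n^{1/n}$.

**Corollary 3.4.** *Fix a modulus $\omega$ and $\alpha\in\mathbb R$. For each row of Table 1, the following statements are equivalent.*

(a) *$\omega$ satisfies the condition on the right.*

(b) *For every $F$ satisfying (i) and (ii), every sequence (1) that converges to a regular solution has the property on the left.*

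(c) *For some $F$ and $\delta$ as in Theorem 3.3(B), some method applied to $F_\xi$ has the property on the left with positive probability.*

**Table 1.** Necessary and sufficient conditions on the modulus

| Property of the errors $r_n$ | Condition on $\omega$ |
|---|---|
| R-superquadratic: $r_n^{1/2^n}\to0$ | $J(\infty)=\infty$, that is, (2) |
| R-order greater than $2$ | $\liminf_{s\to\infty}J(s)/\log s>0$ |
| R-order at least $3$ | $\lim_{s\to\infty}J(s)/\log s=1$ |
| R-cubic: $\limsup r_n^{1/3^n}<1$ | $\bar J(\infty)=\displaystyle\int_0^{1/e}\frac{\log(\omega(t)/t)}{t\log^2t}\,dt<\infty$ |

**Proof.** Consider first the sequence $r_n=e^{-\sigma_n}$. For it, each property is equivalent to the condition beside it. This follows from (7) for the first two rows and from (8) for the last two. Here we use that $J$ and $\bar J$ are monotone and that $n\log2\le\log\sigma_n\le n\log3$.

Each property is unchanged by a shift of the index and is inherited by smaller sequences. So (a) implies (b) by part (A) of the theorem, and (c) implies (a) by part (B). To see that (b) implies (c), take $F(x)=x+a$ on $\mathbb R$ with $a$ small. By part (C), the sequence (1) converges to the regular solution $x_\xi^*$ for every $\xi$, so (b) applies to it. □

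We give three examples.

**Example 1.** For $\omega(t)=\min(1,t^p)$ with $0\le p\le1$, we have $\sigma_n=(2+p)^n$. The known order $2+p$ is therefore optimal among all methods. The case $p=0$ is that of [6], and there $J\equiv0$, so part (D) of the theorem applies.

Part (D) also applies when $\omega(t)$ behaves near $0$ like $\log^{-\gamma}(1/t)$ with $\gamma>0$, or like $\exp(-\log^\gamma(1/t))$ with $0<\gamma<1$. At the other end, $\omega(t)\asymp t\log^\gamma(1/t)$ satisfies the last condition in Table 1. Such a modulus costs only a bounded number of steps compared with the Lipschitz case.

**Example 2.** Let $\gamma>0$ and $\lambda(s)=s/\log^\gamma s$ for large $s$, extended linearly to the origin. For all these moduli the optimal R-order is $2$, so the R-order does not distinguish them. By (12), however, the number of steps saved is

- of order $(\log\log(1/\varepsilon))^{1-\gamma}$ if $\gamma<1$;
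- of order $\log\log\log(1/\varepsilon)$ if $\gamma=1$;
- bounded if $\gamma>1$.

**Example 3.** R-order three does not require Hölder continuity. Let $d_i=\exp(i^2)$ and $E=\bigcup_{i\ge2}[d_i,id_i]$. Define $\lambda$ by $\lambda(0)=0$, with slope $0$ on $E$ and slope $1$ elsewhere.

Since $\lambda(id_i)\le d_i$, we have $\omega(t)\ge t^{1/i}$ at $t=e^{-id_i}$. So $\omega(t)$ is not $O(t^p)$ for any $p>0$. On the other hand,
$$\bar J(s)\le\int_{E\cap[1,s]}\frac{d\tau}\tau\le\sum_{d_i\le s}\log i=o(\log s).$$
Thus the third condition in Table 1 holds.

For instance, define $f$ by $f(0)=0$, $f'(0)=1$, $f''(0)=0$ and $f''(x)=\omega(|x|)$ for $x\ne0$. It satisfies (i) and (ii), because $\omega$ is subadditive. Every sequence (1) that converges to $0$ has R-order at least three, although $f''$ satisfies no Hölder condition there.

## 4. Final remarks

The final section of [6] compares two steps of a third-order method with three Newton steps, in favour of the former. Under the hypotheses of [6], the comparison can be exactly reversed. The next result determines how far (1) can fall behind Newton's method on one and the same equation. Its first part is an interpolation inequality of Landau's type. We write $N(x)=x-F'(x)^{-1}F(x)$ and $r=\|x-x^*\|$.

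**Proposition 4.1.** *Let $0\le p\le1$ and $q>2+p$, and put*
$$m=\frac{q-1}{1+p}>1,\qquad q'=2+mp<q .$$

(a) *Let $F$ satisfy (i) and (ii) with $\omega(t)=\min(1,t^p)$. If $\|N(x)-x^*\|=O(r^q)$ near a regular solution $x^*$, then the step of (1) satisfies $\|x^+-x^*\|=O(r^{q'})$ for every $\alpha$.*

(b) *On $\mathbb R^2=\mathbb C$, the operator*
$$F(z)=z+|z|^{m(2+p)}\exp(\mathrm i\,|z|^{1-m}),\qquad F(0)=0,$$
*satisfies these hypotheses near $x^*=0$. For every $\alpha$, as $z\to0$,*
$$|N(z)|\sim(m-1)|z|^q,\qquad|z^+|\sim\tfrac12(m-1)^2|z|^{q'} .$$

**Proof.** (a) Take $x^*=0$. In (5) we have $d-u=N(x)=O(r^q)$, and so
$$x^+=-\tfrac12(I-\alpha L)^{-1}\Gamma F''(x)[x,x]+O(r^q).\tag{13}$$
Put $\Delta(x)=F'(x)x-F(x)=F'(x)N(x)$, so that $\Delta(x)=O(r^q)$. The function
$$t\mapsto\Delta(tx)-\tfrac12t^2F''(x)[x,x]$$
has derivative $t\,(F''(tx)-F''(x))[x,x]$. For $0<\theta\le1/2$, the mean value inequality on $[1-\theta,1]$ gives
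$$\tfrac12\theta\,\|F''(x)[x,x]\|\le O(r^q)+K\theta(\theta r)^pr^2 .$$
With $\theta=r^{m-1}$ we obtain $\|F''(x)[x,x]\|=O(r^{q'})$. Now use (13).

(b) Write $F(z)=z+\phi(|z|)$. For $l\le3$,
$$|\phi^{(l)}(r)|\sim(m-1)^lr^{m(2+p-l)}\qquad(r\to0).$$
By the chain rule, the $l$th derivative of $z\mapsto\phi(|z|)$ is $O(r^{m(2+p-l)})$. In particular $F'(z)=I+o(r)$, so $F$ is twice differentiable at $0$, with $F''(0)=0$. Also $\|F''(z)\|=O(r^{mp})$, which gives (i).

To check (ii), let $|z'|\le|z|=r$, with $r$ so small that $r^m\le r/2$. Put $t=|z-z'|$. If $t\ge r^m$, then $\|F''(z)-F''(z')\|=O(r^{mp})=O(t^p)$. If $t<r^m$, the bound on $F'''$ gives $O(r^{m(p-1)}t)=O(t^p)$.

Finally,
$$N(z)=F'(z)^{-1}\big(r\phi'(r)-\phi(r)\big),\qquad F''(z)[z,z]=r^2\phi''(r).$$
The first formula gives the asymptotics of $N(z)$. The second, together with (13) and $q'<q$, gives that of $z^+$. □

For $p=0$ we have $q'=2$, however large $q$ is. The simplest case is
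$$F(z)=z+|z|^4e^{\mathrm i/|z|}.$$
This operator satisfies the conditions of [6] at every starting point $x_0\ne0$ close enough to $0$. From each such point, Newton's method converges with order exactly three, and the method (1) converges with order exactly two. So two Newton steps are more accurate than three steps of (1).

Simultaneous evaluations do not avoid the lower bound either. Suppose that at step $n$ a method may choose up to $2^n$ points at once, and that its error is that of the best of them. The proof of Lemma 3.2 applies to each of these points, and the bound (10) is multiplied by $2^n$. The series still converges, so the Main Theorem remains true with a larger $C_0$.

We close with three limitations. Our lower bounds count steps, not arithmetic operations. The conditions in Table 1 concern the class of all operators with a given modulus, and a particular equation may be solved faster. Finally, the spaces must be real, since a Fréchet differentiable operator between complex spaces is analytic.
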